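# Engel Series in the Evolutionary Prisoner's Dilemma on Highly Connected Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the deterministic spatial prisoner's dilemma on random graphs with fixed or Poissonian connectivity $\alpha$, in the thermodynamic limit. Simulations by Durán and Mulet suggested that at high connectivity the final density of cooperators forgets the initial density $p$. We show that for dilute cooperators it is instead extremely sensitive to $p$. Fix a temptation $1<T<4/3$ and let $\alpha\to\infty$, with $\alpha p\ge1$ and $\alpha p/\ln\alpha\to\lambda$. Whenever an explicit number $\gamma_1(T,\lambda)$ is irrational and below $1/3$, we determine the density at all times, up to a factor $\alpha^{o(1)}$. It is a power of $\alpha$, and each generation deletes one digit from the Engel series of $\gamma_1$, until the next digit exceeds $\lceil 1/(T-1)\rceil$. The final exponent is a sawtooth with infinitely many jumps, both in $\lambda$ and in $T$. For fixed $p$, and $T$ tending to 1 at a suitable rate, the same map governs any fixed number of generations.

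## I. Introduction

Cooperation among selfish individuals can persist when each of them meets only a few others. The standard example is the spatial prisoner's dilemma of Nowak and May [1], where agents play with their neighbors and then copy the most successful one. The rule is simple, but its long-time behavior is hard to compute, because every new cooperator also enriches the defectors around it.

Durán and Mulet [2] placed this game on random graphs. They located transitions in the temptation $T$ by equating the payoffs of a cooperator and a defector, which gives a phase diagram independent of the initial density $p$. From simulations with $0.2\le p\le0.9$ they concluded that, for fixed connectivity $\alpha>5$, the final density is independent of $p$ as well. They computed it exactly for $\alpha=1$ and $\alpha=2$.

Later simulations examined the initial condition [3] and the update rule [4]. Closest to the present work, Segovia-Martin [5] found numerically that on 8-regular random graphs at high temptation cooperation survives in stars, whose completion is obstructed by defectors with several cooperating neighbors. Rigorous work has treated fixed points and has constructed graphs with long periodic orbits [6,7]. We know of no earlier rigorous formula for the long-time density on highly connected random graphs.

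Here we obtain its exponent as $\alpha\to\infty$, in a window of initial densities between $1/\alpha$ and a multiple of $\ln\alpha/\alpha$. The exponent evolves by the expanding map that generates Engel series [8]. For $T<4/3$, it follows that an arbitrarily small relative change of $p$ can change the final density by a power of $\alpha$. Independence from the initial condition therefore cannot be extended to all $p$, even up to constant factors. Our parameters differ from those simulated in [2], so there is no conflict with those data.

The upper bound adapts the branch recursions of bootstrap percolation on trees [9,10]. Large-degree limits of deterministic dynamics on trees also appear in [11]. The additional difficulty here is that cooperators can die, while their growth is stopped only by defectors who depend on their survival. The upper and lower bounds must therefore be proved together.

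Section II defines the model. Section III presents the results, Sec. IV proves them, and Sec. V concludes. Estimates for the first generation are in the Appendix.

## II. Model

Each site holds a cooperator (C) or a defector (D). At time 0 the sites are C independently with probability $p$. Let $s_v(t)$ be the number of cooperating neighbors of $v$ at time $t$. The payoff of $v$ is $s_v(t)$ if it is C and $Ts_v(t)$ if it is D.

All sites then simultaneously adopt the strategy with the highest payoff among themselves and their neighbors. If both strategies attain the maximum, the site keeps its own, as in [7].

The graph has $N$ sites. It is either a uniform random $\alpha$-regular graph or an Erdős–Rényi graph of mean degree $\alpha$. We always let $N\to\infty$ first. The state of a site at time $t$ depends only on the ball of radius $2t$ around it. Hence the mean density of cooperators converges to

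$$\rho_c(t)=\Pr(\text{the root is C at time }t),$$

computed on the $\alpha$-regular tree or on the Galton–Watson tree with Poisson$(\alpha)$ offspring.

Given $\gamma_1\in(0,1)$, the *Engel map* defines

$$k_t=\lfloor1/\gamma_t\rfloor,\qquad \gamma_{t+1}=(k_t+1)\gamma_t-1. \tag{1}$$

The integers $q_t=k_t+1$ are the digits of the Engel series

$$\gamma_1=\frac1{q_1}+\frac1{q_1q_2}+\frac1{q_1q_2q_3}+\cdots,$$

and each step of (1) deletes the leading digit. If $\gamma_1$ is irrational, then $\gamma_t$ decreases to 0. Indeed, while $k_t=k$, the positive number $1/k-\gamma_t$ is multiplied by $k+1$ at each step.

## III. Highly connected lattices

### A. Phase diagram

Put $H(x)=x\ln x-x+1$. For $\lambda>0$ let $\xi>1$ solve $\lambda H(\xi)=1$, and define

$$\gamma_1=\lambda H(T\xi)-1=T-1+\lambda H(T)+\frac{\xi-1}{H(\xi)}\,T\ln T. \tag{2}$$

For $\lambda=0$ set $\gamma_1=T-1$. This function is continuous and strictly increasing in $T$. By convexity of $H$ it is also strictly increasing in $\lambda$, and it is unbounded. Let

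$$K=\lceil 1/(T-1)\rceil,\qquad \tau=\min\{t:\gamma_t<1/K\}.$$

Call $\gamma_1$ *generic* if $\tau$ is finite and none of $\gamma_1,\dots,\gamma_\tau$ is the reciprocal of an integer. Every irrational value in $(0,1)$ is generic. Since $\gamma_1\ge T-1\ge1/K$, we have $\tau\ge2$.

**Theorem 1.** *Fix $1<T<3/2$ and $\lambda\ge0$. Suppose that $\gamma_1<1/2$ is generic and that*

$$2k_t\gamma_t>1+\gamma_1\qquad(1\le t<\tau). \tag{3}$$

*Let $\alpha\to\infty$ with $\alpha p\ge1$ and $\alpha p/\ln\alpha\to\lambda$. Then, for both fixed and Poissonian connectivity,*

$$\rho_c(t)=\alpha^{-1-\gamma_{\min(t,\tau)}+o(1)}\qquad\text{uniformly in }t\ge1 .$$

Condition (3) is automatic when $\gamma_1<1/3$, because $k_t\ge3$ gives $2k_t\gamma_t>3/2$. More generally, it holds whenever the orbit avoids $(1/3,3/8)$. By the *final density* we mean $\rho_c(t)$ for any $t\ge\tau$.

For $\lambda=0$, for example when $p=1/\alpha$, the diagram is explicit. Write

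$$T_{K,j}=1+K^{-1}+\dots+K^{-j}\qquad(K\ge4,\ j\ge1).$$

Every irrational $T\in(1,4/3)$ lies in exactly one interval $(T_{K,j},T_{K,j+1})$.

**Corollary 1.** *For $\lambda=0$ and irrational $T\in(T_{K,j},T_{K,j+1})$, the final density is*

$$\alpha^{-1-K^j(T-T_{K,j})+o(1)}.$$

*Proof.* Here $\lceil1/(T-1)\rceil=K$, and the first $j$ digits of $T-1$ equal $K$. Then $\gamma_{j+1}=K^j(T-T_{K,j})<1/K$. ∎

Thus *raising* the temptation across $T_{K,j}$, with $j\ge2$, multiplies the final density by nearly $\alpha^{1/K}$. For example, the generic values $T=1.27,\ 1.31,\ 1.32$ give the exponents $-1.08,\ -1.24,\ -1.12$.

The following heuristic explains the map. After the first generation the cooperators form stars. Suppose their density is $\rho_c=\alpha^{-1-\gamma}$, and let $k=\lfloor1/\gamma\rfloor$. A site has $j$ cooperating neighbors with probability about $\alpha^{-j\gamma}$, so the best defector next to a typical site earns $Tk$.

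A leaf of a star with $k$ further cooperating neighbors earns $k+1$. If $k+1>Tk$, it becomes the center of a new star. The new density is $\rho_c\cdot\alpha^{-k\gamma}\cdot\alpha$, which is Eq. (1). If $k\ge K$, a leaf needs at least one more neighbor, and the growth is subcritical.

### B. Dependence on the initial conditions

Fix $1<T<4/3$, and let $\lambda_*>0$ solve $\gamma_1=1/3$.

**Corollary 2.** *For every irrational $\beta\in(0,1/K)$ there is a sequence $\lambda_j\uparrow\lambda_*$ such that each initial density $p=\lambda_j\ln\alpha/\alpha$ gives the final density $\alpha^{-1-\beta+o(1)}$.*

*Proof.* For large $j$, choose $\lambda_j$ so that $\gamma_1=4^{-1}+\dots+4^{-j}+4^{-j}\beta$. Then $\gamma_1,\dots,\gamma_j\in(1/4,1/3)$ and $\gamma_{j+1}=\beta$. Since $K\ge4$, we get $\tau=j+1$. ∎

So for every $\varepsilon>0$ and all large $\alpha$, two initial densities within a factor $1+\varepsilon$ can give final densities that differ by a factor $\alpha^{1/K-\varepsilon}$, in either direction. For a given $K$ the jumps lie on level curves of $\gamma_1(T,\lambda)$. Their positions in $T$ therefore move with the initial condition.

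The Engel map also appears at fixed $p$ if the temptation is close to 1. Let $\nu=p(1-p)$ for fixed connectivity and $\nu=p$ for Poissonian connectivity.

**Theorem 2.** *Fix $0<p<1$ and $a>0$, and let $T=1+a\sqrt{\ln\alpha/\alpha}$. Suppose that $\gamma_1=(1+ap/\sqrt{2\nu})^2-2$ is irrational and lies in $(0,1/3)$. Then, for every fixed $t\ge1$, $\rho_c(t)=\alpha^{-1-\gamma_t+o(1)}$ as $\alpha\to\infty$.*

## IV. Derivation of the density

We prove Theorem 1 and give the changes for Theorem 2 at the end. Throughout, $\alpha$ is large.

### A. Branches and firing

Call $\bar t=\min(t,\tau)$ the *label* of time $t$. In this section $k_t$ stands for $k_{\bar t}$, and $b_t=\lfloor Tk_t\rfloor$. The hypotheses give, for $j\le\tau$,

$$k_j\ge2,\qquad k_j\gamma_j<1<(k_j+1)\gamma_j.$$

They also give $b_j=k_j$ for $j<\tau$, and $b_\tau\ge k_\tau+1$.

Let $\sigma=\min_{j<\tau}k_j\gamma_j$, so that $b_j\gamma_j\ge\sigma$ for all $j\le\tau$. Fix $\delta>0$ smaller than $\gamma_\tau$, than $2\sigma-1-\gamma_1$, and than every $(k_j+1)\gamma_j-1$ with $j\le\tau$. This is possible by (3).

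The *branch* of a site consists of the site and its descendants, with their initial strategies. The branches of its children are independent and identically distributed. Hence, for properties $A_1,\dots,A_r$ of a branch,

$$\mathbb E\,\#\{\text{tuples of distinct children satisfying }A_1,\dots,A_r\}\le\prod_i\alpha\Pr(A_i). \tag{4}$$

Our estimates hold whether a site has $\alpha-1$, $\alpha$ or Poisson$(\alpha)$ children, so they also apply to the root.

An *environment* of $w$ is obtained by attaching $w$, through one edge, to an arbitrary locally finite tree with arbitrary initial strategies. The other end of that edge is the parent $\hat w$. We also allow $w$ to have no parent, and then all conditions on the parent are void. A statement quantified over all environments, or over some environment, is a property of the branch alone. This is what lets us use (4).

Let $S_v$ be the number of children of $v$ that start as C, and let $S$ have its law.

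**Lemma 1.** *In the setting of either theorem there are numbers $\kappa_-\le\kappa_+\le T\kappa_-$, with $\kappa_+\le\min(\alpha,p\alpha^{1+o(1)})$, such that:*

1. *$(1-p)\Pr(S\ge\kappa_-)\ge\ln^2\alpha/\alpha$.*
2. *$\Pr(S\ge\kappa_+-r)=o(1/\alpha)$ for every fixed $r$.*
3. *Both $p\Pr(S\ge T\kappa_--1)$ and $p\Pr(T\kappa_+\le S\le2\kappa_+)$ equal $\alpha^{-2-\gamma_1+o(1)}$.*

The proof is in the Appendix.

A site *fires* at time 0 if it is C with $s_v(0)\ge T\kappa_-$. It fires at time $t\ge1$ if it is C with $s_v(t)>Tk_t$, that is, with $s_v(t)\ge b_t+1$. Let $f(v)\le\infty$ be its first firing time. A time $t$ is *early* for $w$ if $1\le t\le f(\hat w)$.

A site is *light* if $S_v<\kappa_+-1$. In every environment a light site has $s_v(0)<\kappa_+$. At time 0 it therefore earns less than $T\kappa_+$ and does not fire.

### B. The induction

Fix a horizon $n\ge0$. We define the following properties of branches.

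- A site is *calm* if, in every environment and at every early time $t\le n$, it is D and has at most $k_t$ cooperating children.
- A site $w$ is a *0-guard* if it starts as D and $S_w\ge\kappa_-$.
- For $1\le j\le\tau$, a site is a *$j$-guard* if, in every environment and at every early time $t\le n$ with label $j$, it is D and has at least $k_j$ cooperating children.
- A site is *guarded* if it has a $j$-guard child for each $0\le j\le\tau$.
- A *follower* is a light guarded site whose children are all light and calm.
- A site is *normal* if it is guarded, at least $0.9\alpha$ of its children are followers, and at most $0.1\alpha$ are not.
- A site $v$ is a *source* if it is not normal, or if it starts as C with $S_v\ge T\kappa_--1$.

Only sources can fire at time 0. A light calm site $w$ does not fire at any time up to $\min(f(\hat w),n)$.

We prove by induction on $n$ that sites other than the root satisfy

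$$\Pr(\text{not calm})\le\alpha^{-1-\delta},\qquad \Pr(j\text{-guard})\ge\frac{\ln^2\alpha}{\alpha}\quad(0\le j\le\tau). \tag{5}$$

For $n=0$ this follows from Lemma 1. Assume it at horizon $n$. Every estimate below depends on $n$ only through (5). **All error terms, and the required size of $\alpha$, are therefore independent of $n$.**

By (5), a site fails to be guarded with probability at most $(\tau+1)e^{-(\ln^2\alpha)/2}$. It is a follower with probability $1-o(1)$. By Chernoff's bound, the probability of not being normal is smaller than every power of $\alpha$. So the probability of being a source is at most a number $z=\alpha^{-2-\gamma_1+o(1)}$ that does not depend on $n$.

**Lemma 2.** *The following hold in every environment.*

*(a) Suppose $v$ is guarded and does not fire at time 0. If $t\le n+1$ is the first positive time at which $v$ is C, then a neighbor of $v$ fires at time $t-1$.*

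*(b) A follower with parent $v$ is D at all early times up to $n+1$. It is C at time 1 if $v$ starts as C with $s_v(0)\ge T\kappa_+$. For $1\le t\le n$, it is C at time $t+1$ if $t=f(v)$, or if $v$ is C at time $t$ with $s_v(t)\ge0.9\alpha$.*

*(c) A normal site $v$ has $s_v(t)\le0.1\alpha+1$ for $1\le t\le\min(f(v),n)$.*

*Proof.* (a) If $t=1$, the 0-guard earns at least $T\kappa_-$ at time 0. Some cooperator among $v$ and its neighbors earns at least as much, so it fires, and it is not $v$.

If $t\ge2$, then $t-1$ is early for the children of $v$. A guard earns at least $Tk_{t-1}$ at that time. Since $v$ switches to C, a cooperating neighbor earns strictly more.

(b) Let $u$ be the follower. It is light, so $f(u)\ge1$. If $f(u)\le n$, its calm children are D at time $f(u)$. Then $s_u\le1$, which is too small for firing. Hence $f(u)>n$, so the children are D at times $1,\dots,n$ and do not fire up to time $n$. The first claim follows from (a).

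For the other claims, compare $v$ with $u$ and its children. These earn less than $T\kappa_+$ at time 0. They earn at most $Tk_t$ at time $t=f(v)\ge1$, when $u$ is still D. They earn at most $T(k_t+1)$ at any time $1\le t\le n$. In each case $v$ earns strictly more.

(c) This follows from the first claim of (b). ∎

### C. Upper bound

Define two increasing families of properties of a site $w$.

- $X_t$, for $1\le t\le n+1$: in some environment, $w$ is C at an early time not later than $t$.
- $Y_t$, for $0\le t\le n$: in some environment, $f(w)\le t$, while $\hat w$ does not fire at time 0 and is D at times $1,\dots,f(w)$.

Let $x_t$ and $y_t$ be their probabilities. Applying Lemma 2(a) at the first positive time at which $w$ is C gives:

$$\text{if a non-source is C at an early time }t\le n+1,\text{ it has a child satisfying }Y_{t-1}. \tag{6}$$

Hence $x_t\le z+\alpha y_{t-1}$.

Now let a non-source $w$ satisfy $Y_t$, and put $s=f(w)\ge1$. By (6), one child satisfies $Y_{s-1}$. The parent is D at time $s$, so at least $b_s$ other children are C at that time. They satisfy $X_s$. We apply (4), merging all cases $s\ge\tau$ by monotonicity:

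$$y_t\le z+\sum_{s=1}^{\min(t,\tau-1)}\alpha y_{s-1}(\alpha x_s)^{b_s}+\mathbf 1_{t\ge\tau}\,\alpha y_{t-1}(\alpha x_t)^{b_\tau}. \tag{7}$$

For $1\le j\le\tau$ define

$$Q_j=2\Big(\alpha^2z+\sum_{i<j}Q_iM_i\Big),\qquad M_j=\alpha(2Q_j)^{b_j}.$$

By (1), induction on $j$, and $b_\tau\gamma_\tau>1$,

$$Q_j=\alpha^{-\gamma_j+o(1)},\qquad M_j=\alpha^{\gamma_j-\gamma_{j+1}+o(1)}\ \ (j<\tau),\qquad M_\tau\le\tfrac12 . \tag{8}$$

Induction on $t$ now gives

$$\alpha^2y_{t-1}\le Q_{\bar t},\qquad \alpha x_t\le2Q_{\bar t}\qquad(1\le t\le n+1). \tag{9}$$

Indeed, $y_0\le z$, and (7) bounds $\alpha^2y_t$ by $\frac12Q_{\overline{t+1}}+\mathbf 1_{t\ge\tau}Q_\tau M_\tau$.

Write $X^j$ and $Y^j$ for the unions of $X_t$ and of $Y_{t-1}$ over the times $t\le n+1$ with label $j$. By monotonicity their probabilities are at most $2Q_j/\alpha$ and $Q_j/\alpha^2$.

Suppose a site is not a source and does not satisfy $X_{n+1}$. Then it is D at its early times up to $n+1$, and these times are early for its children too. If it is not calm at horizon $n+1$, it has $k_j+1$ children satisfying $X^j$ for some $j$. So calmness at horizon $n+1$ fails with probability at most

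$$z+2Q_\tau/\alpha+\sum_{j\le\tau}(2Q_j)^{k_j+1}\le\alpha^{-1-\delta}.$$

This is the first half of (5) at horizon $n+1$.

### D. Clusters rarely meet

A source may convert its neighbors while itself turning to D. It can then destroy a cluster that touches it. We show that such contacts are rare.

Call $w$ *unsafe* if, in some environment, there is a descending path $w=v_1,\dots,v_m$, with $m\ge1$, such that $v_m$ is a source and $f(v_l)\le n$ for all $l<m$. Otherwise $w$ is *safe*.

**Lemma 3.** $\Pr(\text{unsafe})\le\alpha^{-1-\delta}$.

*Proof.* In a given environment, call $v$ *foreign* if it is a source, or if $f(v)\le n$ and $v$ is C at some early time. Let $\pi$ be the probability of being foreign in some environment.

Consider a foreign non-source, and let $j$ be the label of $f(v)$. The first positive time at which it is C is early and at most $f(v)$. So, by (6), one child satisfies $Y^j$. At time $f(v)$ at least $b_j-1$ other children are C, and they satisfy $X^j$. Thus

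$$\pi\le z+\sum_{j\le\tau}\frac{Q_j}{\alpha}(2Q_j)^{b_j-1}\le\alpha^{-1-\sigma+o(1)}.$$

On a path showing that $w$ is unsafe, let $v_{i+1}$ be the first foreign site. The case $i=0$ has probability at most $\pi$. For $i\ge1$, let $j_l$ be the label of $f(v_l)$, for $l\le i$.

If $l<i$, then $v_{l+1}$ is not foreign, so it is D at times $1,\dots,f(v_l)$. Hence $f(v_{l+1})>f(v_l)$, and $v_l$ has $b_{j_l}$ children off the path satisfying $X^{j_l}$. The site $v_i$ has $b_{j_i}-1$ children off the path satisfying $X^{j_i}$.

These branches and the branch of $v_{i+1}$ are disjoint. By (4), the probability for given labels is at most

$$M_{j_1}\cdots M_{j_{i-1}}\,\frac{M_{j_i}}{2Q_{j_i}}\,\pi .$$

The labels are nondecreasing, and only $\tau$ can repeat. By (8), the sum over all sequences that end in $j$ is at most

$$\frac{\prod_{s<j}(1+M_s)}{1-M_\tau}\,\frac{M_j}{2Q_j}\,\pi\le\alpha^{(\gamma_1-\gamma_j)+(1-b_j\gamma_j+\gamma_j)-(1+\sigma)+o(1)}\le\alpha^{\gamma_1-2\sigma+o(1)}.$$

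Summing over $j$, adding $\pi$ and using the choice of $\delta$ completes the proof. ∎

### E. Lower bound

Call a site *plain* if it is light, calm and safe. A site fails to be plain with probability $o(1/\alpha)$.

We now build *stems*, which will become centers of stars, and *tips*, which will become their leaves.

- A *0-stem* is a normal site $v$ that starts as C, has $T\kappa_+\le S_v\le2\kappa_+$, and has only plain children.
- For $1\le j\le\tau$, a *$j$-tip* is a light normal site with one $(j-1)$-stem child and all remaining children plain.
- For $1\le j<\tau$, a *$j$-stem* is a light normal site with one $(j-1)$-stem child, $k_j$ other children that are $j$-tips, and all remaining children plain.

**Lemma 4.** *For $1\le j\le\tau$, a site is a $j$-tip with probability $\alpha^{-1-\gamma_j+o(1)}$. With probability $\alpha^{-k_j\gamma_j+o(1)}$, it is light and normal, $k_j$ of its children are $j$-tips, and the remaining ones are plain.*

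*Proof.* Condition on a value $S_v\le2\kappa_+$. Lightness is independent of a site's own strategy. So each initially cooperating child fails to be plain with probability at most $o(1/\alpha)+2\alpha^{-1-\delta}/p$, and each other child with probability $o(1/\alpha)$. By the bounds on $\kappa_+$, all children are plain with probability $1-o(1)$. Lemma 1 now shows that 0-stems have probability $\alpha^{-2-\gamma_1+o(1)}$.

Next let $A_1,\dots,A_r$ be a bounded number of branch properties. Assume their probabilities $\pi_i$ are $o(1/\alpha)$ and bounded below by a power of $\alpha$. Let $Z$ count the tuples of distinct children satisfying $A_1,\dots,A_r$ for which the other children are plain, satisfy none of the $A_i$, and include fewer than $\kappa_+-1-r$ initial cooperators. Then $Z\le r!$, and $Z>0$ makes the site light.

After a tuple is removed, there remain $\alpha-O(1)$ or Poisson$(\alpha)$ independent branches. They meet the conditions with probability $1-o(1)$. Hence $\mathbb EZ=(1+o(1))\prod_i\alpha\pi_i$.

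Use $\Pr(Z>0)\ge\mathbb EZ/r!$ and the upper bound (4), and discard the negligible event that the site is not normal. We find that, with probability $\Theta(\prod_i\alpha\pi_i)$, the site is light and normal, has distinct children satisfying $A_1,\dots,A_r$, and has all remaining children plain.

If $(j-1)$-stems have probability $\alpha^{-2-\gamma_j+o(1)}$, this gives both claims for $j$. For $j<\tau$ it also gives $j$-stems the probability $\alpha^{-1-(k_j+1)\gamma_j+o(1)}=\alpha^{-2-\gamma_{j+1}+o(1)}$. The lemma follows by induction. ∎

**Lemma 5.** *Let $\ell$ be a $j$-tip with $j\le n+1$. In any environment, with parent $v$:*

*(a) $f(\ell)>n$, and $s_\ell(t)\le2$ for $1\le t\le n$.*

*(b) If $f(v)\ge j$, then $\ell$ is D at times $1,\dots,j-1$.*

*(c) Suppose also that $s_v(0)<\kappa_+$ and, if $j\ge2$, that $s_v(j-1)\le2$. Then $\ell$ is C at time $j$. It is C at a later time $t\le n+1$ provided $s_v\le\alpha/2$ at times $j,\dots,t-1$.*

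*Proof.* (a) The site $\ell$ is light, and its plain children are D at times $1,\dots,\min(f(\ell),n)$. At those times $s_\ell\le2$, which is too small for firing.

Let $\ell=c_j,c_{j-1},\dots,c_0$ be the descending path in which $c_i$ is an $i$-stem for $i<j$. Every child off this path is plain or is one of the prescribed tips. By (a), these tips do not fire up to time $n$.

(b) We show that each $c_i$ is D at times $1,\dots,i-1$. Otherwise take the least $t\ge1$ at which some $c_i$ with $i>t$ is C. By Lemma 2(a), a neighbor of $c_i$ fires at time $t-1$.

That neighbor is not $v$ and is not a prescribed tip. It is not a plain child, since $f(c_i)\ge t$. A neighbor on the path has index at least $t$, so it is light and, by minimality, is D at times $1,\dots,t-1$. It cannot fire at time $t-1$ either, which is a contradiction.

(c) We first show that the cluster of $c_0$ survives. Let $\mathcal F$ be the connected component of $c_0$ among the sites with $f\le n$. It contains neither $\ell$ nor a prescribed tip. The plain children are safe, so no site in or adjacent to $\mathcal F$ is a source, except $c_0$. In particular all these sites are normal.

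Call a normal site a *hub* at time $t$ if it and all its follower children are C. A hub earns at least $0.9\alpha$. We claim that

$$\text{for }1\le t\le n+1,\text{ every }u\in\mathcal F\text{ with }f(u)<t\text{ is a hub at time }t. \tag{10}$$

For $t=1$ the only such site is $c_0$. Its neighbors are light, so it stays C, and Lemma 2(b) applies to its followers.

Assume (10) at time $t\le n$, and let $u\in\mathcal F$ have $f(u)\le t$. If $f(u)<t$, then $u$ is a hub. If $f(u)=t$, Lemma 2(a) gives a neighbor that fired earlier, and that neighbor is a hub. Any neighbor $w$ that is D at time $t$ has $f(w)\ge t$, since otherwise it would be a hub. By Lemma 2(c) it earns at most $T(0.1\alpha+1)<0.9\alpha$. So $u$ is C at time $t+1$, and so are its followers by Lemma 2(b). This proves (10).

We now prove (c) by induction on $j$. The proof of (b) gives $f(c_i)\ge i$. By calmness, and by (b) for the prescribed tips, the children of $c_i$ off the path are D at times $1,\dots,i-1$. Hence $s_{c_i}\le2$ at those times. For $1\le i<j$, the induction hypothesis shows that the $k_i$ tips below $c_i$ are C at time $i$.

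We show successively that $c_i$ is C at time $i$, and that it fires then if $i<j$. This is true of $c_0$. At time 0 it earns more than $c_1$ and the other neighbors of $c_1$, so $c_1$ is C at time 1.

For $i\ge2$, consider time $i-1$. The plain children of $c_i$ have at most $k_{i-1}$ cooperating neighbors, since $c_i$ is D. Its prescribed tips, its parent and $c_i$ itself have at most $2\le k_{i-1}$. The firing site $c_{i-1}$ beats all of them, so $c_i$ is C at time $i$.

For $1\le i<j$, (10) shows that $c_{i-1}$ is still C at time $i$. Together with the tips this gives $s_{c_i}(i)\ge k_i+1=b_i+1$, so $c_i$ fires.

Finally, $c_{j-1}$ is a hub at times $j,\dots,n+1$. At times $j,\dots,t-1$, the plain children of $\ell$ have bounded payoffs, and $v$ earns at most $T\alpha/2<0.9\alpha$. Hence $\ell$ stays C through time $t$. ∎

### F. End of the proofs

It remains to produce guards at horizon $n+1$. The case $j=0$ is Lemma 1, and for $j>n+1$ the condition is empty.

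For $1\le j\le\min(\tau,n+1)$, let $w$ be as in the second claim of Lemma 4. In any environment, let $t\le n+1$ be an early time with label $j$. If $w$ were C at a first positive time $t'\le t$, a neighbor would fire at time $t'-1$. This is impossible for its parent, its tips and its plain children. Thus $w$ is D at times $1,\dots,t$, and $f(w)>t\ge j$.

Its plain children are therefore D at times $1,\dots,t-1$, so $s_w\le k_j+1$ at those times. If $j\ge2$, Lemma 5(b) also gives $s_w(j-1)\le1$. By Lemma 5(c), its $k_j$ tips are C at time $t$.

So $w$ is a $j$-guard at horizon $n+1$. Since $k_j\gamma_j<1$, Lemma 4 gives the second half of (5). The induction is complete.

Given $t\ge1$, take $n=t-1$ and consider the root, for which all positive times are early. The bound (9) and Lemma 5(c) give

$$\Pr(\text{the root is a }\bar t\text{-tip})\le\rho_c(t)\le2Q_{\bar t}/\alpha .$$

Both sides equal $\alpha^{-1-\gamma_{\bar t}+o(1)}$, uniformly in $t$. This proves Theorem 1. ∎

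For Theorem 2, fix $t$, set $\tau=t+1$, and run the induction only for $n<t$. Since $T\to1$, we have $b_j=k_j$ for $j<\tau$. Condition (3) holds because $\gamma_1<1/3$. The label $\tau$ never occurs, so we omit the terms containing $b_\tau$ and put $M_\tau=0$. The rest of the proof is unchanged. ∎

## V. Conclusions

Under the hypotheses of Theorem 1, the growth of cooperation is controlled by one integer: the number of cooperators next to the best defector in a typical neighborhood. This integer is a digit of an Engel series, minus one. Each generation of growth amplifies small differences in the initial condition, and the final exponent keeps them forever. In this window, fixed and Poissonian connectivities give the same exponent.

The results concern exponents, with $N\to\infty$ taken first, and give no estimate of how large $\alpha$ must be. They do not exclude fluctuations of $\rho_c(t)$ by factors $\alpha^{o(1)}$. We have not determined the final density when $\gamma_1\ge1/2$, when (3) fails, or in the setting of Theorem 2. When (3) fails our bound on contacts between clusters is lost, and it would be interesting to know whether a strongly non-stationary regime begins there.

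## Appendix: The first generation

We prove Lemma 1, starting with the setting of Theorem 1. Put $m=\alpha p$, let $\xi_\alpha>1$ solve $mH(\xi_\alpha)=\ln\alpha$, and set $\kappa=m\xi_\alpha$. Then $\xi_\alpha\to\xi$ if $\lambda>0$, and $\xi_\alpha\to\infty$ if $\lambda=0$. In both cases $\kappa=O(\ln\alpha)$. Also $\kappa\to\infty$, because $m\ge1$ gives $\ln\alpha\le\kappa\ln\kappa$.

Fix $y$ with $\liminf y\xi_\alpha>1$, and let $j=(y+o(1))\kappa$ be an integer. Since $j$ and $m$ are $O(\ln\alpha)$, the binomial and Poisson probabilities of the value $j$ are asymptotically equal. Stirling's formula gives

$$\Pr(S=j)=e^{-mH(j/m)+O(\ln j)}=\alpha^{-\phi(y)+o(1)},$$

where $\phi(y)=H(y\xi)/H(\xi)$ for $\lambda>0$ and $\phi(y)=y$ for $\lambda=0$. The same estimate holds for $\Pr(S\ge j)$, since the subsequent terms decrease geometrically. The function $\phi$ is continuous and strictly increasing, with $\phi(1)=1$ and $\phi(T)=1+\gamma_1$.

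Take $\kappa_\pm=(1\pm\varepsilon)\kappa$. For small fixed $\varepsilon$ we have $\kappa_+\le T\kappa_-$, and items 1 and 2 hold with a power of $\alpha$ to spare. Since $p=\alpha^{-1+o(1)}$, the exponents in item 3 tend to $-2-\gamma_1$ as $\varepsilon\to0$. Letting $\varepsilon\to0$ sufficiently slowly with $\alpha$ gives all three items.

In the setting of Theorem 2, use the standard moderate-deviation estimate

$$\Pr\Big(S\ge\alpha p+(y+o(1))\sqrt{2\nu\alpha\ln\alpha}\Big)=\alpha^{-y^2+o(1)}\qquad(y>0).$$

Take $\kappa_\pm=\alpha p+(1\pm\varepsilon)\sqrt{2\nu\alpha\ln\alpha}$. The thresholds $T\kappa_\pm$ correspond to $y=1\pm\varepsilon+ap/\sqrt{2\nu}$, and $\Pr(S>2\kappa_+)$ is exponentially small. Letting $\varepsilon\to0$ slowly again gives the lemma. ∎

## References

[1] M. A. Nowak and R. M. May, Nature **359**, 826 (1992).

[2] O. Durán and R. Mulet, *Evolutionary Prisoner's Dilemma in Random Graphs*, arXiv:cond-mat/0305353.

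[3] J. Poncela, J. Gómez-Gardeñes, L. M. Floría and Y. Moreno, New J. Phys. **9**, 184 (2007).

[4] C. P. Roca, J. A. Cuesta and A. Sánchez, *Effect of spatial structure on the evolution of cooperation*, arXiv:0806.1649.

[5] J. Segovia-Martin, *Topological traps in evolutionary games*, arXiv:2601.17821.

[6] J. Epperlein, S. Siegmund and P. Stehlík, *Evolutionary games on graphs and discrete dynamical systems*, arXiv:1411.4145.

[7] J. Epperlein and V. Švígler, *On arbitrarily long periodic orbits of evolutionary games on graphs*, arXiv:1805.03849.

[8] P. Erdős, A. Rényi and P. Szüsz, Ann. Univ. Sci. Budapest. Eötvös Sect. Math. **1**, 7 (1958).

[9] J. Chalupa, P. L. Leath and G. R. Reich, J. Phys. C **12**, L31 (1979).

[10] J. Balogh, Y. Peres and G. Pete, *Bootstrap percolation on infinite trees and non-amenable groups*, arXiv:math/0311125.

[11] Y. Kanoria and A. Montanari, Ann. Appl. Probab. **21**, 1694 (2011).
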